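# A Short Proof of Yamamoto's Convergence Theorem for Newton-like Methods in Banach Spaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of Yamamoto's theorem on the iteration $x_{n+1}=x_n-A(x_n)^{-1}F(x_n)$ under his Kantorovich type assumptions. The proof covers convergence, uniqueness including the critical case, the whole chain of error bounds, and the decrease of the steps. It rests on one Taylor estimate and one completion of a square, and it quotes no earlier convergence theorem. Three details of the statement in Yamamoto's 1986 report are false as printed: an initial value, an equality sign, and the set defining two constants at $n=0$. We correct them and show by an example that each needs correction. Everything else is proved as stated.

**AMS Subject Classifications:** 65G99, 65J15

**Key Words:** Newton-like methods, majorant sequence, a posteriori error bounds, uniqueness

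## SIGNIFICANCE AND EXPLANATION

Yamamoto's theorem arranges many error bounds for Newton-like methods in a single chain. Its original proof draws on several other papers and on the Kantorovich theorem itself. The proof below needs only the Neumann series and the fundamental theorem of calculus, so the Kantorovich theorem becomes a corollary.

## 1. Introduction

Suppose that $F:D\subseteq X\to Y$ acts between Banach spaces and has a Fréchet derivative on an open convex set $D_0\subseteq D$. For each $x\in D_0$, let $A(x):X\to Y$ be a bounded linear operator, regarded as a substitute for $F'(x)$. We study the equation

$$F(x)=0 \tag{1.1}$$

and the iteration

$$x_{n+1}=x_n-A(x_n)^{-1}F(x_n),\qquad n\ge0,\quad x_0\in D_0. \tag{1.2}$$

Rheinboldt [11] and Dennis [4] proved convergence of (1.2) by the majorant method of Kantorovich [7]. Miel [9] and Moret [10] sharpened the error bounds. Yamamoto [13, Theorem 4.1] combined and improved these results. His proof uses five tools:

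- Rheinboldt's majorant theory, for convergence;
- the Kantorovich theorem, for uniqueness;
- a root comparison theorem, applied to five quadratic polynomials, for the leading error bounds;
- an inequality of Miel, for the remaining bounds;
- the report [12], for the estimates of the steps.

Extensions to more general assumptions were given by Chen and Yamamoto [2] and Argyros [1]. For Newton's method alone there are self-contained accounts by Ferreira and Svaiter [6], Ciarlet and Mardare [3], and Lecerf and Saadé [8].

Our proof imports none of the five tools. It becomes short for three reasons. First, the estimate of the steps, which comes last in [13], serves as the induction step, and so yields convergence and Miel's inequality together. Second, the uniqueness region is exactly the region in which a certain quadratic inequality selects its smaller root. One elementary lemma therefore locates all solutions in that region, critical case included, and also gives the sharpest error bound. Third, the first seven bounds are $d_n=\|x_{n+1}-x_n\|$ times values of one monotone function, so their order can be read from a table.

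The ingredients have precedents. The argument closest to ours is that of [6]. There, for $A=F'$, the residual is compared with the majorant, and every nearby solution is trapped in shrinking balls. Lemma 3.1 below merges Lemma 7 and Proposition 9 of that paper into one estimate for general $A$. The monotonicity of the ratio of a step to its majorant is Miel's idea [9]. Obtaining an error bound from a quadratic inequality is the idea of [13, Theorem 3.1]. The affine invariant normalization is in the spirit of Deuflhard and Heindl [5]. Our contribution is the way these ideas are combined, together with the corrections.

The assumptions and the scalar facts are in §2, and the two lemmas are in §3. The theorem is stated and proved in §4, where Remark 4.1 lists the three corrections. These concern the report [13]; we have not compared its later journal version.

## 2. The Assumptions and the Majorant Sequence

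Write $S(x,r)$ and $\bar S(x,r)$ for open and closed balls. We make the assumptions of [13]. The operator $A(x_0)$ has a bounded inverse, and there are constants $K>0$ and $L,M,\ell,m\ge0$, with $\ell+m<1$, such that for all $x,y\in D_0$

$$
\begin{aligned}
\|A(x_0)^{-1}(F'(x)-F'(y))\|&\le K\|x-y\|,\\
\|A(x_0)^{-1}(A(x)-A(x_0))\|&\le L\|x-x_0\|+\ell,\\
\|A(x_0)^{-1}(F'(x)-A(x))\|&\le M\|x-x_0\|+m.
\end{aligned}\tag{2.1}
$$

With $k=\max(K,L+M)$, which is denoted by $\sigma K$ in [13], we require

$$\eta=\|A(x_0)^{-1}F(x_0)\|>0,\qquad 2k\eta\le(1-\ell-m)^2. \tag{2.2}$$

Finally, with $\omega=\sqrt{(1-\ell-m)^2-2k\eta}$ and $t^*=(1-\ell-m-\omega)/k$, we require

$$\bar S=\bar S(x_1,t^*-\eta)\subseteq D_0. \tag{2.3}$$

Set

$$f(t)=\tfrac12kt^2-(1-\ell-m)t+\eta,\qquad q(t)=-f'(t),$$

$$g(t)=1-\ell-Lt,\qquad \varphi(t)=g(t)-(m+Mt).$$

Since $f(t^*)=0$ and $q(t^*)=\omega$, expansion about $t^*$ gives

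$$q(t)=\omega+k(t^*-t),\qquad 2f(t)=(q(t)+\omega)(t^*-t),\qquad 2kf(t)=q(t)^2-\omega^2. \tag{2.4}$$

In particular,

$$0\le\omega<q\le\varphi\le g\le1\quad\text{on }[0,t^*). \tag{2.5}$$

The majorant sequence is $t_0=0$, $t_{n+1}=t_n+f(t_n)/g(t_n)$. We abbreviate

$$\eta_n=t_{n+1}-t_n,\qquad r_n=t^*-t_n,\qquad p_n=g(t_n),\qquad q_n=q(t_n),$$

$$B_n=p_n/q_n^2,\qquad h_n=kB_n\eta_n.$$

**Lemma 2.1.** *The sequence $\{t_n\}$ increases strictly to $t^*$, and $\{\eta_n\}$ decreases strictly. Moreover,*

$$2h_n\le1,\qquad r_n=\frac{2(p_n/q_n)\eta_n}{1+\sqrt{1-2h_n}}, \tag{2.6}$$

*and for every real $s$,*

$$\tfrac12ks^2+(p_n-q_n)s=f(t_n+s)+p_n(s-\eta_n). \tag{2.7}$$

**Proof.** By (2.4) and (2.5), on $[0,t^*)$ we have

$$0<f/g<t^*-t,\qquad g^2\,(f/g)'=Lf-qg\le kf-q^2=-kf-\omega^2<0.$$

So $t_n$ increases strictly within $[0,t^*)$, and $\eta_n=(f/g)(t_n)$ decreases strictly. As $0<f(t_n)=p_n\eta_n\le\eta_n\to0$, the limit of $t_n$ is $t^*$.

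Putting $t=t_n$ in (2.4) gives $1-2h_n=\omega^2/q_n^2$ and $r_n=2p_n\eta_n/(q_n+\omega)$, whence (2.6). Equation (2.7) is the Taylor expansion of $f$ at $t_n$. Q.E.D.

Taking $s=\eta_n$ in (2.7), we obtain

$$\eta_0=\frac{\eta}{1-\ell},\qquad \eta_{n+1}=\frac{\frac12k\eta_n^2+(p_n-q_n)\eta_n}{p_{n+1}}. \tag{2.8}$$

In [13] this recurrence is the definition of $\eta_n$, and $\eta_n=t_{n+1}-t_n$ is an assertion. The two formulations are equivalent, since $p_n$ and $q_n$ are determined by $t_n=\sum_{j<n}\eta_j$.

## 3. Two Principles for Estimating (1.2)

Multiplying $F$ and $A$ on the left by $A(x_0)^{-1}$ changes neither the iterates, nor the solutions, nor any constant in this paper. In the lemmas and proofs we therefore take $Y=X$ and $A(x_0)=I$. Put

$$\Delta_n=\|x_n-x_0\|,\qquad d_n=\|x_{n+1}-x_n\|.$$

**Lemma 3.1.** *Suppose that $x_n\in D_0$ and $\Delta_n\le t_n$. Then $A(x_n)$ is invertible, so that $x_{n+1}$ exists, and*

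$$\|A(x_n)^{-1}\|\le1/g(\Delta_n)\le1/p_n.$$

*If $y\in D_0$, $s>0$ and $e=\|y-x_n\|\le s$, then*

$$
\|F(y)-A(x_n)(y-x_{n+1})\|\le\tfrac12Ke^2+(m+M\Delta_n)e\le\frac es\,\{f(t_n+s)+p_n(s-\eta_n)\}. \tag{3.1}
$$

**Proof.** We have $\|A(x_n)-I\|\le1-g(\Delta_n)<1$, so the Neumann series gives the first assertion. With $u=y-x_n$, (1.2) and the fundamental theorem of calculus give

$$F(y)-A(x_n)(y-x_{n+1})=\int_0^1\{F'(x_n+\theta u)-F'(x_n)\}u\,d\theta+\{F'(x_n)-A(x_n)\}u. \tag{3.2}$$

The first inequality in (3.1) now follows from (2.1). The second follows from (2.7), because $Ke\le ks$ and $m+M\Delta_n\le p_n-\varphi(t_n)\le p_n-q_n$. Q.E.D.

Call a triple $(a,b,c)$ *admissible* if $a,c\ge0$, $b>0$ and $b^2\ge2ac$. For such a triple put

$$\rho(a,b,c)=\frac{2}{b+\sqrt{b^2-2ac}}.$$

The following property, which we call *monotonicity*, is evident from the formula. Increasing $b$, or decreasing $a$ or $c$ within $[0,\infty)$, preserves admissibility and does not increase $\rho$.

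**Lemma 3.2.** *Let $(a,b,c)$ be admissible, let $w=\sqrt{b^2-2ac}$, and let $e\ge0$ satisfy $be-\frac12ae^2\le c$. If $ae\le b$ or $ae<b+w$, then $e\le c\,\rho(a,b,c)$.*

**Proof.** We have $(b-ae)^2=b^2-2a(be-\frac12ae^2)\ge w^2$. Either condition on $ae$ then forces $b-ae\ge w$. Hence $2c\ge e\{b+(b-ae)\}\ge e(b+w)$. Q.E.D.

## 4. Yamamoto's Theorem for (1.2)

Let $\bar S_0=\bar S$, and let $\bar S_n=\bar S(x_n,t^*-t_n)$ for $n\ge1$. For $C\subseteq D_0$ put

$$\Lambda_n(C)=\sup_{\substack{x,y\in C\\x\ne y}}\frac{\|A(x_n)^{-1}(F'(x)-F'(y))\|}{\|x-y\|}.$$

Define

$$K_n=\Lambda_n(\bar S_n),\quad L_n=\Lambda_n(\bar S)\quad(n\ge1),\qquad K_0=L_0=\Lambda_0\big(\operatorname{conv}(\{x_0\}\cup\bar S)\big),$$

and let $\tilde t^{**}=\big(1-m+\sqrt{(1-m)^2-2K\eta}\big)/K$.

**Theorem 4.1** (Yamamoto [13], corrected as in Remark 4.1). *Assume (2.1)–(2.3).*

*(i) All iterates (1.2) exist, those with $n\ge1$ lie in the interior of $\bar S$, and they converge to a solution $x^*\in\bar S$ of (1.1).*

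*(ii) The point $x^*$ is the only solution in*

$$\tilde S=\begin{cases}S(x_0,\tilde t^{**})\cap D_0&\text{if }2K\eta<(1-m)^2,\\ \bar S(x_0,\tilde t^{**})\cap D_0&\text{if }2K\eta=(1-m)^2.\end{cases}$$

*(iii) For $n\ge0$ we have $x^*\in\bar S_n\subseteq\cdots\subseteq\bar S_0$. The steps $\eta_n=t_{n+1}-t_n$ satisfy (2.8) and $2h_n\le1$. The following chain holds, with line (4.5) omitted when $n=0$:*

$$
\begin{aligned}
\|x^*-x_n\|&\le\alpha_n\equiv\frac{2g(\Delta_n)d_n}{\varphi(\Delta_n)+\sqrt{\varphi(\Delta_n)^2-2K_ng(\Delta_n)^2d_n}}\\
&\le\beta_n\equiv\frac{2g(\Delta_n)d_n}{\varphi(\Delta_n)+\sqrt{\varphi(\Delta_n)^2-2L_ng(\Delta_n)^2d_n}}\\
&\le\gamma_n\equiv\frac{2g(\Delta_n)d_n}{\varphi(\Delta_n)+\sqrt{\varphi(\Delta_n)^2-2Kg(\Delta_n)d_n}}\\
&\le\delta_n\equiv\frac{2g(t_n)d_n}{\varphi(t_n)+\sqrt{\varphi(t_n)^2-2Kg(t_n)d_n}}\\
&\le\frac{2(p_n/q_n)d_n}{1+\sqrt{1-2KB_nd_n}}&&(4.1)\\
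&\le\frac{2(p_n/q_n)d_n}{1+\sqrt{1-2kB_nd_n}}&&(4.2)\\
&\le\frac{2(p_n/q_n)d_n}{1+\sqrt{1-2h_n}}&&(4.3)\\
&=\frac{t^*-t_n}{\eta_n}\,d_n&&(4.4)\\
&\le\frac{t^*-t_n}{\eta_{n-1}}\,d_{n-1}=\frac{2(p_n/q_n)\eta_n}{1+\sqrt{1-2h_n}}\cdot\frac{d_{n-1}}{\eta_{n-1}}&&(4.5)\\
&\le t^*-t_n=\frac{2(p_n/q_n)\eta_n}{1+\sqrt{1-2h_n}}.&&(4.6)
\end{aligned}
$$

*If $L+M\ge K$, then $\delta_n$ equals (4.1).*

*(iv) For $n\ge0$,*

$$d_{n+1}\le\frac{\frac12Kd_n^2+(m+M\Delta_n)d_n}{g(\Delta_{n+1})}\le\frac{\eta_{n+1}}{\eta_n}\,d_n\le d_n,$$

*and the last inequality is strict when $d_n\ne0$.*

**Proof.** **(i) and (iv).** We show by induction that $x_n\in D_0$, $\Delta_n\le t_n$ and $d_n\le\eta_n$. For $n=0$ this holds because $d_0=\eta\le\eta_0=t_1$.

Suppose it holds up to $n$. Summing the steps gives

$$\Delta_{n+1}\le t_{n+1},\qquad \|x_{n+1}-x_1\|\le t_{n+1}-t_1<t^*-\eta.$$

So $x_{n+1}$ is an interior point of $\bar S\subseteq D_0$. Take $y=x_{n+1}$ and $s=\eta_n$ in (3.1):

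$$\|F(x_{n+1})\|\le\tfrac12Kd_n^2+(m+M\Delta_n)d_n\le\frac{d_n}{\eta_n}f(t_{n+1})=\frac{d_n}{\eta_n}\,p_{n+1}\eta_{n+1}. \tag{4.7}$$

Since $\|A(x_{n+1})^{-1}\|\le1/g(\Delta_{n+1})\le1/p_{n+1}$, this gives the first two inequalities of (iv). In particular,

$$d_{n+1}/\eta_{n+1}\le d_n/\eta_n\le1, \tag{4.8}$$

which completes the induction. The rest of (iv) follows from $\eta_{n+1}<\eta_n$.

As $\sum_{j\ge n}d_j\le r_n$, the iterates converge to a point $x^*$ with $\|x^*-x_n\|\le r_n$ for all $n\ge0$. The balls $\bar S_n$ are nested, because $t_1\ge\eta$ and $d_n+r_{n+1}\le r_n$. Thus $x^*\in\bar S_n\subseteq D_0$. By (4.7), $\|F(x_{n+1})\|\le f(t_{n+1})\to0$, so $F(x^*)=0$.

**(ii)** We have $x^*\in\tilde S$, since $K\|x^*-x_0\|\le kt^*\le1-m$. Let $y\in\tilde S$ be any solution, and put $e=\|y-x_0\|$. By (3.1) with $n=0$,

$$e-\eta\le\|y-x_1\|\le\tfrac12Ke^2+me.$$

The triple $(K,1-m,\eta)$ is admissible by (2.2), and for this triple $y\in\tilde S$ is precisely the condition on $ae$ in Lemma 3.2. That lemma and monotonicity give

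$$e\le\eta\,\rho(K,1-m,\eta)\le\eta\,\rho(k,1-\ell-m,\eta)=t^*=r_0.$$

Whenever $\|y-x_n\|\le r_n$, (3.1) with $s=r_n$ gives

$$p_n\|y-x_{n+1}\|\le\|A(x_n)(y-x_{n+1})\|\le f(t^*)+p_n(r_n-\eta_n)=p_nr_{n+1}.$$

Hence $\|y-x_n\|\le r_n$ for all $n$, and $y=x^*$.

**(iii)** Only the chain remains to be proved. The function

$$\psi(t)=\frac{\varphi(t)}{g(t)}=1-\frac{m+Mt}{g(t)}$$

is nonincreasing on $[0,t^*)$. Each of the first seven bounds is $d_n\,\rho(a,b,c)$, with the following arguments.

| Bound | $a$ | $b$ | $c$ |
|---|---|---|---|
| $\alpha_n$ | $K_n$ | $\psi(\Delta_n)$ | $d_n$ |
| $\beta_n$ | $L_n$ | $\psi(\Delta_n)$ | $d_n$ |
| $\gamma_n$ | $K/g(\Delta_n)$ | $\psi(\Delta_n)$ | $d_n$ |
| $\delta_n$ | $K/p_n$ | $\psi(t_n)$ | $d_n$ |
| (4.1) | $K/p_n$ | $q_n/p_n$ | $d_n$ |
| (4.2) | $k/p_n$ | $q_n/p_n$ | $d_n$ |
| (4.3) | $k/p_n$ | $q_n/p_n$ | $\eta_n$ |

Down the table, $a$ and $c$ never decrease and $b$ never increases. Here we use $\bar S_n\subseteq\bar S$, the bound on $\|A(x_n)^{-1}\|$, the inequalities $\Delta_n\le t_n$ and $d_n\le\eta_n$, and (2.5). The last row is admissible because $2h_n\le1$. By monotonicity, all rows are admissible and the seven bounds are in the stated order.

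If $L+M\ge K$, then $\varphi=q$, so the fourth and fifth rows coincide. Lines (4.4)–(4.6) follow from (2.6) and (4.8).

Finally, let $e=\|x^*-x_n\|$. The segment from $x_n$ to $x^*$ lies in the set defining $K_n$. Applying $A(x_n)^{-1}$ to (3.2) with $y=x^*$, we therefore obtain

$$e-d_n\le\|x^*-x_{n+1}\|\le\tfrac12K_ne^2+(1-\psi(\Delta_n))e.$$

By the table and (2.4), $K_ne\le kr_n/p_n\le q_n/p_n\le\psi(\Delta_n)$. Lemma 3.2, applied to the first row, gives $e\le\alpha_n$. Q.E.D.

**Remark 4.1.** Theorem 4.1 departs from the printed statement in [13] at three points, and at each of them the printed statement is false. To see this, take $X=Y=D_0=\mathbb R$ and

$$x_0=0,\qquad F(0)=-\tfrac38,\qquad A(x)=F'(x)=1-\min(x,\tfrac14).$$

Then $\eta=x_1=\frac38$ and $x_2=x^*=\frac{11}{24}$. The assumptions hold with $L=1$, $M=m=0$ and each pair $(K,\ell)$ below.

(a) The report starts the recurrence (2.8) with $\eta_0=\eta$, which is right only if $\ell=0$. For $(K,\ell)=(1,\frac18)$ we have $t_1-t_0=\frac37\ne\eta$.

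(b) The report asserts that $\delta_n$ always equals (4.1). This can fail when $L+M<K$. For $(K,\ell)=(\frac43,0)$ we have $\varphi(t_1)=\frac58>\frac12=q_1$ and $d_1=\frac1{12}$, so $\delta_1$ is strictly smaller.

(c) The report takes $K_0=L_0=\Lambda_0(\bar S)$. This agrees with our definition if $x_0\in\bar S$, but $\bar S$ need not contain $x_0$. For $(K,\ell)=(1,0)$ we have $\bar S=[\frac14,\frac12]$, on which $F'$ is constant. The printed definition then gives

$$\alpha_0=\beta_0=\tfrac38<\tfrac{11}{24}=|x^*-x_0|.$$

Only the inequality $\|x^*-x_0\|\le\alpha_0$ is affected. By monotonicity, the rest of the chain holds with either definition.

Since the Kantorovich theorem was not used above, we may now deduce it.

**Corollary 4.1.1.** *Let $F'(x_0)$ have a bounded inverse. Suppose that, for some $K>0$,*

$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le K\|x-y\|\qquad(x,y\in D_0).$$

*Put $\eta=\|F'(x_0)^{-1}F(x_0)\|$ and $x_1=x_0-F'(x_0)^{-1}F(x_0)$. Assume that $0<2K\eta\le1$ and that $\bar S(x_1,t^*-\eta)\subseteq D_0$, where $t^*=(1-\sqrt{1-2K\eta})/K$. Then all conclusions of Theorem 4.1 hold for Newton's method with $L=K$ and $M=\ell=m=0$. They also hold for the modified Newton method with $M=K$ and $L=\ell=m=0$.*

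**Proof.** Take $A(x)=F'(x)$ and $A(x)=F'(x_0)$, respectively. In both cases $k=K$, and (2.1)–(2.3) hold. Q.E.D.
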